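# Small-time null-controllability of constant coefficient systems in $L_p$-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $\dot x=-A(D)x+B\mathbf 1_Eu$ on $\mathbb R^d$, where $B$ is a constant matrix and $A$ is any matrix polynomial whose Cauchy problem is well posed in $L_p$. For $p\in[1,\infty)\setminus\{2\}$ we prove that such a system is null-controllable from every thick set in every time if and only if the real parts of the eigenvalues of $A(\xi)$ grow faster than $|\xi|$ and Kalman's rank condition holds at every real frequency. We also find the optimal power of $1/T$ in the logarithm of the control cost. For scalar equations the criterion says that the symbol is not affine on any line. No ellipticity is assumed, and the necessity rests on Besicovitch's construction. For $p=2$ the characterization is false. There we determine the scalar equations which are null-controllable in every time from every almost periodic open set.

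## 1 Introduction

This paper is about control systems in $L_p(\mathbb R^d;\mathbb C^n)$, $p\in[1,\infty)$, of the type
$$\dot x(t)=-A(D)x(t)+B\mathbf 1_Eu(t),\quad t\in(0,T],\qquad x(0)=x_0. \tag{1.1}$$
Here $D=-\mathrm i\nabla$, $A$ is an $n\times n$ matrix of complex polynomials, $B\in\mathbb C^{n\times k}$, the set $E\subset\mathbb R^d$ is measurable, and $u\in L_r((0,T);L_p(E;\mathbb C^k))$ for a fixed $r\in[1,\infty]$. Our only standing assumption is that the uncontrolled system is well posed in $L_p$. We call (1.1) null-controllable from $E$ in time $T$ if every $x_0$ can be steered to $x(T)=0$.

The heat equation in $L_2$ is null-controllable exactly from the thick sets [EV18, WWZZ]. This was extended to homogeneous strongly elliptic symbols and $1<p<\infty$ in [GST]. Our starting point is the paper of Bombach, Gallaun, Seifert and Tautenhahn [BGST], which allows lower order terms and obtains cost-uniform approximate null-controllability for $p=1$. Vector-valued equations and Lévy generators are treated in [BT, GMS]. Kalman conditions for parabolic systems on bounded domains appear in [ABDG, LZ].

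The positive results on $\mathbb R^d$ just mentioned use the strategy of Lebeau and Robbiano [LR, Mi]: observing frequencies up to $\lambda$ costs a factor $\mathrm e^{C\lambda}$, which a superlinear dissipation absorbs. Koenig [Koe] disproved null-controllability for fractional heat equations of order less than one, and suggested that this threshold is critical more generally. See [AK, BKL] for related negative results. It is natural to ask which constant coefficient systems, beyond the elliptic ones, satisfy the conclusion of [BGST].

Theorem 2.2 answers this for every $p\neq2$: superlinear dissipation and Kalman's condition are necessary and sufficient. The sufficiency follows familiar lines. The main point is the necessity, which is false for $p=2$. For example, the Schrödinger equation on the line is controllable from every thick set in every time [SSY].

The obstacle is that the weakly damped frequencies of a general symbol may lie in a thin neighbourhood of a curve. The corresponding waves then disperse, and the wave packets of [Koe] are not available. We show in Theorem 2.3 that well-posedness in $L_p$, $p\ne2$, rules this out: the weakly damped frequencies must contain long straight segments. That $L_p$ bounds restrict the symbol goes back to Hörmander [Hö60] and Brenner [Br]. Our proof builds on Fefferman's use of Besicovitch sets and of Meyer's lemma [Fe], which Kenig and Tomas [KT] applied to second order operators. We combine it with a blow-up argument which works for all matrix symbols and along curves of any codimension.

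For $p=2$, Theorem 2.6 gives a different criterion, restricted to scalar equations and almost periodic open sets. It is satisfied by some self-adjoint equations which do not smooth at all. Earlier work in this direction concerns the Schrödinger and plate equations; see [Ja, Kom, Tä, GK, LY], and [EV20] for related uncertainty principles.

The results are stated in Section 2 and proved in Sections 3–5. Section 6 describes what remains open. The appendix contains the abstract iteration which produces the controls.

## 2 Null-controllability and parabolicity in $L_p$-spaces

We write $\mathcal Ff(\xi)=\int f(x)\mathrm e^{-\mathrm i\xi\cdot x}\,\mathrm dx$ and $m(D)=\mathcal F^{-1}m\mathcal F$. The norm of $m(D)$ in $L_p$ is denoted by $\|m\|_{M_p}$, and it dominates $\|m\|_\infty$. The letters $c,C$ denote positive constants which may change from line to line.

We call $A$ *well posed in $L_p$* if there are $M\ge1$ and $\omega\in\mathbb R$ with
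$$\|\mathrm e^{-tA}\|_{M_p}\le M\mathrm e^{\omega t},\qquad t\ge0. \tag{2.1}$$
Then $S_t=\mathrm e^{-tA}(D)$ is a $C_0$-semigroup, and (1.1) is understood in the mild sense. The control cost is
$$\mathcal C(E,T)=\sup_{\|x_0\|_p\le1}\ \inf\{\|u\|_{L_r((0,T);L_p(E))}: x(T)=0\}.$$
By the open mapping theorem, it is finite if and only if (1.1) is null-controllable from $E$ in time $T$.

We use the Tarski–Seidenberg theorem and two standard consequences, see [BCR] and [Hö83, Appendix A.2]. A semialgebraic family $(Z_R)_{R\ge1}$ of non-empty sets has a semialgebraic selection. A semialgebraic function of $R$ is, for large $R$ and some $q\in\mathbb N$, a convergent Laurent series in $t=R^{1/q}$ with finitely many positive powers. We call a vector of such series a *Laurent curve*.

Let $\Lambda(\xi)$ be the smallest real part of an eigenvalue of $A(\xi)$. By (2.1) we have $\Lambda\ge-\omega$. Hence there is a rational number $h\ge0$ such that
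$$\min_{|\xi|=R}\bigl(1+\omega+\Lambda(\xi)\bigr)\sim cR^h\qquad(R\to\infty).$$
We call $h$ the *dissipation exponent*. The condition $h>0$ is parabolicity in the sense of Shilov, and $h>1$ is equivalent to $\Lambda(\xi)/|\xi|\to\infty$.

**Definition 2.1.** A measurable set $E\subset\mathbb R^d$ is *thick* if there is a cube $Q$ with $\inf_x|E\cap(x+Q)|>0$.

For example, the complement $E_e=\{x:|x\cdot e|\ge1\}$ of a slab is thick for every unit vector $e$. Our main result is the following.

**Theorem 2.2.** *Let $p\in[1,\infty)\setminus\{2\}$, $r\in[1,\infty]$, and let $A$ be well posed in $L_p$. The following are equivalent.*

*(a) System (1.1) is null-controllable from every thick set in every time $T>0$.*

*(b) For every unit vector $e$, it is null-controllable from $E_e$ in every time $T>0$.*

*(c) We have $h>1$ and*
$$\operatorname{rank}\,[B,A(\xi)B,\dots,A(\xi)^{n-1}B]=n\quad\text{for all }\xi\in\mathbb R^d. \tag{2.2}$$

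*In this case, for every thick set $E$ there is $C$ with*
$$\mathcal C(E,T)\le\exp\bigl(CT^{-1/(h-1)}\bigr),\qquad 0<T\le1,$$
*and there are $e$ and $c>0$ such that $\mathcal C(E_e,T)\ge\exp(cT^{-1/(h-1)})$ for all small $T$.*

The necessity and the lower bound come from a structural property of well posed symbols.

**Theorem 2.3.** *Let $p\in[1,\infty)\setminus\{2\}$, let $A$ be well posed in $L_p$, and put $h_*=\max\{h,1\}$. There are a constant $C$ and a unit vector $e$ with the following properties.*

*(i) Every eigenvalue $z$ of $A(\xi)$, $\xi\in\mathbb R^d$, satisfies $|z|\le C(1+|\xi|+|\operatorname{Re}z|)$.*

*(ii) For all large $R$, the ball $\{|\xi|\le CR\}$ contains a segment of length $R$, parallel to $e$, at each point of which $A(\xi)$ has an eigenvalue of modulus at most $CR^{h_*}$.*

For a single equation the criterion can be read off from lines.

**Corollary 2.4.** *Let $p\in[1,\infty)\setminus\{2\}$, $n=1$, $B=1$, and let $A=a$ be well posed in $L_p$. Let $\nu$ be the least degree of the restriction of $a$ to an affine line in $\mathbb R^d$, constants having degree $0$. Then (1.1) is null-controllable from every thick set in every time if and only if $\nu\ge2$. In this case $h=\nu$, and $\nu$ is even.*

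**Remark 2.5.** Strongly elliptic symbols of order $m$ have $h=m$. Thus the power of $T$ in [BGST] is optimal for each of them, and zero can be reached exactly also when $p=1$. The implication (c)$\Rightarrow$(a) and the upper bound hold for $p=2$ as well.

We turn to $p=2$ and $n=1$, where well-posedness means that $\operatorname{Re}a$ is bounded below. For a unit vector $e$ and $\mu\ge1$, let $\ell_e(\mu)$ be the supremum of the lengths of all segments parallel to $e$ which lie in one of the sets
$$\Sigma_{\tau,\mu}=\{\xi\in\mathbb R^d:|a(\xi)-\mathrm i\tau|\le\mu\},\qquad\tau\in\mathbb R.$$
An *almost periodic open set* is a non-empty set $\{g>0\}$, where $g$ is a real Bohr almost periodic function. Every non-empty open set which is periodic with respect to a lattice is of this form.

**Theorem 2.6.** *Let $p=2$, $r\in[1,\infty]$, $n=1$, $B=1$, and let $\operatorname{Re}a$ be bounded below. The following are equivalent.*

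*(a) Equation (1.1) is null-controllable from every almost periodic open set in every time.*

*(b) For every unit vector $e$, it is null-controllable from $E_e$ in every time.*

*(c) For every unit vector $e$ we have $\ell_e(\mu)=o(\mu)$ as $\mu\to\infty$.*

**Remark 2.7.** Let $a(\xi)=(\xi_2-\xi_1^2)^2$. On lines with a given direction $e$, this symbol has degree $2$ or $4$ and a fixed leading coefficient. Hence $\ell_e(\mu)\le C_e\mu^{1/2}$, and (c) holds. However, $a$ vanishes on a parabola, so $h=0$ and $S_t$ gains no Sobolev regularity. Thus the implication (b)$\Rightarrow$(c) of Theorem 2.2 fails for $p=2$ even for real symbols.

Replacing $A$ by $A+\omega$, **we assume $\omega=0$ in all proofs.** It suffices to consider $T\le1$.

## 3 Proof of Theorem 2.3

A family of bounded scalar functions on $\mathbb R^N$ has *$\ell_2$-bound* $K$ if
$$\Bigl\|\Bigl(\sum_j|m_j(D)f_j|^2\Bigr)^{1/2}\Bigr\|_p\le K\Bigl\|\Bigl(\sum_j|f_j|^2\Bigr)^{1/2}\Bigr\|_p \tag{3.1}$$
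for all finite choices of members $m_j$ and of $f_j\in L_p\cap L_2$. Inequality (3.1) is preserved under almost everywhere limits of the $m_j$. Indeed, $|m_j|\le K$, so the functions $m_j(D)f_j$ converge in $L_2$, and Fatou's lemma applies along a subsequence.

The next two lemmas adapt the argument of [Fe].

**Lemma 3.1.** *Let $N\ge2$, let $m$ be a continuous $L_p$-multiplier on $\mathbb R^N$, and let $L\colon\mathbb R^2\to\mathbb R^N$ be linear. Then the family $\{m(b+L\,\cdot):b\in\mathbb R^N\}$ on $\mathbb R^2$ has $\ell_2$-bound $\|m\|_{M_p}$.*

*Proof.* By the Marcinkiewicz–Zygmund theorem, an operator on $L_p$ extends to $L_p(\ell_2)$ with the same norm. Multiplying each $f_j$ by a character shows that the family of translates of $m$ has $\ell_2$-bound $\|m\|_{M_p}$. This is preserved under a common invertible linear substitution. It is then preserved under a singular one, which is a limit of invertible ones. Use the substitution $y\mapsto L(y_1,y_2)$ on $\mathbb R^N$, and test with the functions $f_j(x_1,x_2)\phi(x_3,\dots,x_N)$. ∎

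**Lemma 3.2.** *Let $p\in[1,\infty)\setminus\{2\}$ and let $\psi$ be a bounded rational function on $\mathbb R$. If the functions $y\mapsto\psi(y_2-\sigma y_1)$, $|\sigma|\le1$, have a finite $\ell_2$-bound on $\mathbb R^2$, then $\psi$ is constant.*

*Proof.* By duality we may assume $p<2$, and we may subtract $\psi(\infty)$. By partial fractions, $\psi=\mathcal F\varkappa$ with $\varkappa\in L_1(\mathbb R)$ real analytic on each open half-line. Suppose $\varkappa\ne0$. After a reflection, $\varkappa\not\equiv0$ on $(0,\infty)$. The operators in question are
$$T_\sigma f(x)=\int\varkappa(s)f\bigl(x-s(-\sigma,1)\bigr)\,\mathrm ds.$$

We use Besicovitch's construction in the form of [St, Chapter X, Theorem 1]. For each $\varepsilon>0$ there are $N$ and $2^N$ rectangles $R_j$ with sides $1$ and $2^{-N}$ such that $|\bigcup R_j|<\varepsilon$, while the rectangles $R_j+2\theta_j$ are disjoint. Here $\theta_j$ is a unit vector parallel to the long side of $R_j$. Keeping at least a quarter of the rectangles and rotating, we may assume $\theta_j=(-\sigma_j,1)/\varrho_j$ with $|\sigma_j|\le1$ and $\varrho_j\in[1,\sqrt2]$.

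On $R_j+2\theta_j$, with longitudinal coordinate $w\in[2,3]$, we have
$$T_{\sigma_j}\mathbf 1_{R_j}=\int_{(w-1)/\varrho_j}^{w/\varrho_j}\varkappa(s)\,\mathrm ds.$$
This expression is analytic in $w>1$. If it vanished on $[2,3]$, then $\varkappa$ would be periodic and integrable on $(0,\infty)$, hence zero there. By compactness, its norm in $L_p(2,3)$ is bounded below uniformly in $\varrho_j$. So for $f_j=\mathbf 1_{R_j}$ the left side of (3.1) is at least some $c>0$ independent of $\varepsilon$. By Hölder's inequality the right side is at most $K\varepsilon^{1/p-1/2}$, a contradiction. ∎

We now attach affine maps to a non-constant Laurent curve $\Gamma(t)=\sum_lc_lt^l$ in $\mathbb R^{1+d}$. Go through the exponents $l\neq0$ in decreasing order, and keep $c_l$ if it is not in the span of the coefficients already kept. This gives non-zero integers $k_1>\dots>k_J$ and independent vectors $v_j=c_{k_j}$ such that
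$$\Gamma(t)=c_0+\sum_{j=1}^Jt^{k_j}u_j(1/t)v_j,$$
where $u_j$ is analytic near $0$ and $u_j(0)=1$. Put
$$L_t\eta=c_0+\sum_{j=1}^Jt^{k_j}\eta_jv_j,\qquad\eta\in\mathbb R^J.$$
For $(\tau,\xi)\in\mathbb R^{1+d}$, let $\delta(\tau,\xi)$ be the distance from $-\mathrm i\tau$ to the spectrum of $A(\xi)$. The key fact is that a bound for $\delta$ along a curve spreads to a solid body.

**Proposition 3.3.** *Under the assumptions of Theorem 2.3, let $\kappa\in\mathbb N_0$ and suppose $\delta(\Gamma(t))=O(t^\kappa)$ as $t\to\infty$. Then there is a ball $U\subset\mathbb R^J$ such that $\delta(L_t\eta)=O(t^\kappa)$ uniformly in $\eta\in U$.*

*Proof.* **Step 1: a scalar multiplier.** For $\mu>0$ we have
$$\mu(\mu+\mathrm i\tau+A(\xi))^{-1}=\int_0^\infty\mu\mathrm e^{-\mu s}\mathrm e^{-\mathrm is\tau}\mathrm e^{-sA(\xi)}\,\mathrm ds.$$
So the entries of this matrix are $L_p$-multipliers on $\mathbb R^{1+d}$ of norm at most $M$. Since multipliers form an algebra, the functions
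$$m_\mu(\tau,\xi)=\det\bigl(I+\mu(\mu+\mathrm i\tau+A(\xi))^{-1}\bigr)-1$$
satisfy $\|m_\mu\|_{M_p}\le K$ with $K$ independent of $\mu$.

If $z_j$ are the eigenvalues of $A(\xi)$, then $m_\mu=\prod_j(1+w_j)-1$ with $w_j=\mu/(\mu+\mathrm i\tau+z_j)$. We have $\operatorname{Re}w_j\ge0$ and $|w_j|\le1$, so $|1+w_j|^2\ge1+|w_j|^2$. With $w=\max_j|w_j|$ this gives
$$w^2/3\le|m_\mu|\le2^nw,\qquad\delta\le\mu/w\le\mu+\delta. \tag{3.2}$$

Set $m(t,\eta)=m_{t^\kappa}(L_t\eta)$. Then $m=F_1/F_2$, where $F_1,F_2$ are polynomials in $t,t^{-1},\eta$, and $F_2\neq0$ for $t>0$ and real $\eta$. For $s\in(1,2)$ put
$$\gamma(t,s)=\bigl(s^{k_j}u_j(1/(ts))\bigr)_{j\le J},\qquad\gamma_0(s)=(s^{k_j})_{j\le J}.$$
Since $L_t\gamma(t,s)=\Gamma(ts)$, the hypothesis and (3.2) give
$$|m(t,\gamma(t,s))|\ge c\quad\text{for large }t. \tag{3.3}$$

If $\deg_tF_1\ge\deg_tF_2$, take for $U$ a closed ball on which the leading coefficient of $F_1$ has no zero. Then $|m(t,\cdot)|\ge c$ on $U$ for large $t$, and (3.2) proves the proposition. We assume $\deg_tF_1<\deg_tF_2$ and derive a contradiction.

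**Step 2: the scale of concentration.** For $i=1,2$ expand
$$F_i(t,\gamma(t,s)+y)=\sum_\alpha t^{\nu_{i\alpha}}c_{i\alpha}(1/t,s)y^\alpha,$$
omitting terms which vanish identically. Here $c_{i\alpha}$ is analytic and $c_{i\alpha}(0,\cdot)\not\equiv0$. Restrict $s$ to an open interval $I$ on which no $c_{i\alpha}(0,\cdot)$ has a zero. For $\rho\ge0$ let
$$N_i(\rho)=\max_\alpha(\nu_{i\alpha}-\rho|\alpha|).$$

Translation by a bounded vector changes the norm of a polynomial by a bounded factor. Hence $N_i(0)=\deg_tF_i$, and so $N_1(0)<N_2(0)$. By (3.3), the index $\alpha=0$ occurs in both sums and $\nu_{10}\ge\nu_{20}$. Thus $N_1\ge N_2$ for large $\rho$. Fix the smallest $\rho>0$ with $N_1(\rho)=N_2(\rho)$. As $t\to\infty$,
$$\Phi_i(t,s,y):=t^{-N_i(\rho)}F_i(t,\gamma(t,s)+t^{-\rho}y)\longrightarrow Q_{i,s}(y),$$
where $Q_{i,s}\neq0$ is the sum of $c_{i\alpha}(0,s)y^\alpha$ over the maximizing $\alpha$.

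For $\rho'$ slightly below $\rho$ we have $N_i(\rho')=N_i(\rho)+(\rho-\rho')\deg Q_{i,s}$. The minimality of $\rho$ gives $\deg Q_{1,s}<\deg Q_{2,s}$. Therefore
$$\phi_s(y):=\frac{Q_{1,s}(y)}{Q_{2,s}(y)}=\lim_{t\to\infty}m(t,\gamma(t,s)+t^{-\rho}y)\qquad(Q_{2,s}(y)\ne0) \tag{3.4}$$
is a **non-constant** rational function of $y$.

The expansion shows that $\partial_s\Phi_i$ stays bounded as $t\to\infty$. By the chain rule, $\partial_s\gamma\cdot\nabla_y\Phi_i=t^{-\rho}\partial_s\Phi_i\to0$. Hence
$$\gamma_0'(s)\cdot\nabla\phi_s=0,\qquad s\in I. \tag{3.5}$$

**Step 3: invariant directions can be differentiated.** Let $v\colon I\to\mathbb R^J$ be smooth with $v(s)\cdot\nabla\phi_s=0$ for all $s$. We claim that $v'(s)\cdot\nabla\phi_s=0$ for all $s$.

Fix $s$, a point $b$ with $Q_{2,s}(b)\ne0$, and finitely many $\sigma_j\in[-1,1]$. For small $\varepsilon>0$ put $s_j=s+\varepsilon\sigma_j$, so that $Q_{2,s_j}(b)\ne0$. Define $L\colon\mathbb R^2\to\mathbb R^J$ by $Ly=\varepsilon^{-1}y_1v(s)+y_2v'(s)$. By Lemma 3.1 applied to $m_{t^\kappa}$, the functions
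$$y\mapsto m\bigl(t,\gamma(t,s_j)+t^{-\rho}(b+Ly)\bigr)$$
have $\ell_2$-bound $K$. By (3.4) they converge almost everywhere to $\phi_{s_j}(b+Ly)$. Since $\phi_{s_j}$ is invariant in the direction $v(s_j)$,
$$\phi_{s_j}(b+Ly)=\phi_{s_j}\Bigl(b+y_2v'(s)-y_1\frac{v(s_j)-v(s)}{\varepsilon}\Bigr)\quad\text{a.e.}$$
As $\varepsilon\to0$, this converges almost everywhere to $\psi(y_2-\sigma_jy_1)$, where $\psi(\theta)=\phi_s(b+\theta v'(s))$. So $\psi$ is bounded by $K$ and satisfies the hypothesis of Lemma 3.2. It is therefore constant, which proves the claim.

Starting from (3.5), we find that $\phi_s$ is invariant in all directions $\gamma_0^{(l)}(s)$, $l\ge1$. These span $\mathbb R^J$, because the analytic functions $1,s^{k_1},\dots,s^{k_J}$ are linearly independent. So $\phi_s$ is constant, contrary to Step 2. ∎

*Proof of Theorem 2.3.* Suppose (i) fails. By semialgebraic selection there are Laurent curves $\xi(t)$ and $z(t)$, with $z(t)$ an eigenvalue of $A(\xi(t))$, such that
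$$1+|\xi(t)|+\operatorname{Re}z(t)\sim ct^\kappa,\qquad|z(t)|/t^\kappa\to\infty,$$
for some $\kappa\in\mathbb N_0$. Apply Proposition 3.3 to $\Gamma=(-\operatorname{Im}z,\xi)$. Here $k_1>\kappa$, and $v_1$ points along the $\tau$-axis. So $L_tU$ contains a segment of length $ct^{k_1}$ on which $\xi$ is constant and $\delta\le Ct^\kappa$. But for fixed $\xi$ the set $\{\tau:\delta(\tau,\xi)\le Ct^\kappa\}$ has measure at most $2nCt^\kappa$. This contradiction proves (i).

For (ii), select a minimizer $\xi(t)$ of $\Lambda$ on the sphere $|\xi|=t^q$, with $q$ chosen so that $\xi$ is a Laurent curve and $\kappa=qh_*$ is an integer. By (i), $\delta(0,\xi(t))=O(t^\kappa)$. Apply Proposition 3.3 to $\Gamma=(0,\xi)$. Now $k_1=q$ and $v_1=(0,e)$ with $|e|=1$. The set $L_tU$ lies in $\{\tau=0,\ |\xi|\le Ct^q\}$ and contains a segment of length $ct^q$ parallel to $v_1$. Choose $t$ with $ct^q=R$. ∎

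*Proof of Corollary 2.4 (assuming Theorem 2.2).* Clearly $h\le\nu$, which settles the case $\nu\le1$. In the proof of (ii), drop the coordinate $\tau=0$. We obtained $|a(L_t\eta)|\le Ct^{qh_*}$ on $U$. These are polynomials in $\eta$ of bounded degree, so the bound also holds at $\eta=(1,0,\dots,0)$ with another constant. Thus $|a(c_0+t^qe)|\le Ct^{qh_*}$, and $\nu\le h_*$.

If $\nu\ge2$, this gives $h=\nu$. On a line where $a$ has degree $\nu$, its real part then has degree $\nu$ and is bounded below. So $\nu$ is even. ∎

## 4 Proof of Theorem 2.2

Let $A^*$ be the matrix polynomial which equals $A(\xi)^*$ for real $\xi$. For the sesquilinear pairing, the adjoint semigroup on $L_{p'}$ is $S_t^*=\mathrm e^{-tA^*}(D)$. Pairing the equation $x(T)=0$ with $\varphi\in L_{p'}$ shows that, if the cost is finite and $T\le1$,
$$\|S_T^*\varphi\|_{p'}\le\mathcal C(E,T)\sup_{0\le t\le T}\|B^*S_t^*\varphi\|_{L_{p'}(E)}. \tag{4.1}$$
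We test this with packets of plane waves, in the spirit of [Koe]. The following lemma holds for every $p\in[1,\infty)$.

**Lemma 4.1.** *There is $\ell_0$, depending only on $B$, with the following property. Let $\ell\ge\ell_0$, $T\le1$, $\xi_*\in\mathbb R^d$, $|e|=1$ and $\Theta=\mathrm e^{\ell/100}$. Let $W_0$ be a $\mathbb C^n$-valued function holomorphic near $\{|\zeta|\le2\}$, and put $W(t,\zeta)=\mathrm e^{-tA^*(\xi_*+\ell\zeta e)}W_0(\zeta)$. If $|W|\le\Theta$ on $[0,T]\times\{|\zeta|\le2\}$ and $|W(T,0)|\ge\Theta^{-1}$, then $\mathcal C(E_e,T)\ge\Theta$.*

*Proof.* Let $N=\lfloor\ell/15\rfloor$ and
$$v(t,y)=\int_{-1}^1\mathrm e^{\mathrm i\ell\zeta y}(1-\zeta^2)^NW(t,\zeta)\,\mathrm d\zeta,\qquad y\in\mathbb R.$$
By Cauchy's estimate, the $N$-th derivative of $(1-\zeta^2)^NW$ is bounded by $N!\,5^N\Theta$ on $[-1,1]$. Integrating by parts $N$ times gives $|v(t,y)|\le2\Theta(3|y|)^{-N}$. Thus the $L_1$- and $L_{p'}$-norms of $v(t)$ on $\{|y|\ge1\}$ are at most $C\Theta3^{-N}$.

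On the other hand, $\int v(T,y)\,\mathrm dy=2\pi W(T,0)/\ell$. For large $\ell$ it follows that $\|v(T)\|_{L_{p'}(-1,1)}\ge c/(\ell\Theta)$, and hence
$$\|v(T)\|_{p'}\ge\Theta\sup_{t\le T}\|B^*v(t)\|_{L_{p'}(|y|\ge1)}. \tag{4.2}$$

Write $x=ye+x'$ with $x'\perp e$. Take $\phi\neq0$ on $e^\perp$ with $\mathcal F\phi\in C_c^\infty$, and let $\varphi_\varepsilon(x)=\mathrm e^{\mathrm i\xi_*\cdot x}v(0,y)\phi(\varepsilon x')$. If $d=1$, omit $\phi$. Then
$$S_t^*\varphi_\varepsilon(x)=\mathrm e^{\mathrm i\xi_*\cdot x}V_\varepsilon(t,y,\varepsilon x'),$$
where $V_\varepsilon(t)$ results from applying the multiplier $\mathrm e^{-tA^*(\xi_*+\eta e+\varepsilon\eta')}$ to $v(0)\otimes\phi$. This function has compactly supported Fourier transform, and the multiplier converges locally in $C^\infty$ as $\varepsilon\to0$. Hence $V_\varepsilon(t)\to v(t)\otimes\phi$ in $L_{p'}$, uniformly in $t\le T$. Insert $\varphi_\varepsilon$ in (4.1), cancel the common power of $\varepsilon$, and compare the limit with (4.2). ∎

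For the sufficiency we use the Logvinenko–Sereda theorem in Kovrijkine's form.

**Theorem 4.2** ([Kov], see also [BGST, Theorem 3.1]). *For every thick set $E$ there is $C$ such that $\|f\|_q\le\mathrm e^{C\lambda}\|f\|_{L_q(E)}$ whenever $q\in[1,\infty]$, $\lambda\ge1$, $f\in L_q(\mathbb R^d)$ and $\operatorname{supp}\mathcal Ff\subset\{|\xi|\le\lambda\}$.*

*Proof of Theorem 2.2.* The implication (a)$\Rightarrow$(b) is trivial.

**(b)$\Rightarrow$(c) and the lower bound.** Suppose (2.2) fails at $\xi_*$. By the Cayley–Hamilton theorem there is $w\ne0$ with $B^*\mathrm e^{-tA^*(\xi_*)}w=0$ for all $t$. Insert $\mathrm e^{\mathrm i\xi_*\cdot x}\phi(\varepsilon x)w$, with $0\ne\mathcal F\phi\in C_c^\infty(\mathbb R^d)$, in (4.1) and let $\varepsilon\to0$ as above. This gives $\mathrm e^{-TA^*(\xi_*)}w=0$, which is impossible.

Next let $\xi_R+R\theta e$, $\theta\in[0,1]$, be the segment of Theorem 2.3(ii), and put
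$$H_R(\theta)=R^{-h_*}A^*(\xi_R+R\theta e).$$
The coefficients of $H_R$ are $O(R^C)$. For each $\theta\in[0,1]$ it has an eigenvalue in a fixed disc $|z|\le C_1$.

We claim that there is $\varepsilon>0$ such that, for every large $R$, some $\theta_0\in[0,1]$ and $\varrho\in(C_1,C_1+1)$ satisfy
$$|\det(z-H_R(\theta))|\ge\varepsilon\quad\text{for }|z|=\varrho,\ \theta\in\mathbb C,\ |\theta-\theta_0|\le2\varepsilon. \tag{4.3}$$
The determinant is a polynomial in $(z,\theta)$ of bounded degree whose largest coefficient has modulus at least one. So it suffices to prove (4.3) for all polynomials $\Delta$ of that degree whose largest coefficient has modulus exactly one. Given such a $\Delta$, choose $\theta_0$ with $\Delta(\cdot,\theta_0)\not\equiv0$, and then a circle free of its zeros. These choices and a small $\varepsilon$ work in a neighbourhood of $\Delta$. Compactness proves the claim.

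By Cramer's rule, $\|(z-H_R(\theta))^{-1}\|\le R^C$ on the set in (4.3). Let $w$ be a unit eigenvector of $H_R(\theta_0)$ with eigenvalue in $|z|\le C_1$, and put
$$W(t,\zeta)=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\mathrm e^{-tR^{h_*}z}\bigl(z-H_R(\theta_0+\varepsilon\zeta)\bigr)^{-1}w\,\mathrm dz.$$
This has the form required in Lemma 4.1, with $\ell=\varepsilon R$ and $\xi_*=\xi_R+R\theta_0e$. Moreover
$$|W|\le R^C\mathrm e^{CTR^{h_*}},\qquad|W(T,0)|\ge\mathrm e^{-C_1TR^{h_*}}.$$
So there is $c\in(0,1)$ such that
$$\mathcal C(E_e,T)\ge\mathrm e^{cR}\quad\text{for all large }R\text{ and all }T\le cR^{1-h_*}.$$
If $h\le1$, letting $R\to\infty$ gives $\mathcal C(E_e,T)=\infty$ for $T\le c$, so (b) fails. If $h>1$, the choice $R=(c/T)^{1/(h-1)}$ gives the lower bound.

**(c)$\Rightarrow$(a) and the upper bound.** We verify the hypothesis of Theorem A.1. As in [BGST], let $P_\lambda=\chi(D/\lambda)$, where $\chi\in C_c^\infty$ is supported in $|\xi|\le1$ and equals one for $|\xi|\le1/2$. Let $T\le1$ and $\lambda\ge C_0T^{-1/(h-1)}$ with $C_0$ large. The constants $c,C$ below do not depend on $C_0$. We use the elementary bound
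$$\|\mathcal F^{-1}m\|_1\le C\sum_{|\alpha|\le d+1}\|\partial^\alpha m\|_1. \tag{4.4}$$

The Gelfand–Shilov inequality [GS, Chapter II, §6] states that $\|\mathrm e^{-tA^*(\xi)}\|\le\mathrm e^{-t\Lambda(\xi)}\sum_{j<n}(2t\|A(\xi)\|)^j$. Together with Duhamel's formula it gives
$$\|\partial_\xi^\alpha\mathrm e^{-tA^*(\xi)}\|\le C_\alpha(1+|\xi|)^{C_\alpha}\mathrm e^{-t\Lambda(\xi)},\qquad0\le t\le1.$$
Since $\Lambda(\xi)\ge c|\xi|^h$ for large $\xi$, the map $t\mapsto S_t^*$ is norm continuous for $t>0$. Moreover, (4.4) yields
$$\|(I-P_\lambda)S_t^*\|\le\lambda^C\mathrm e^{-cT\lambda^h},\qquad T/2\le t\le T. \tag{4.5}$$

By (2.2), the matrix $G=\sum_{j<n}A^jBB^*(A^*)^j$ is positive definite for real $\xi$. Its determinant is a positive polynomial, hence at least $c(1+|\xi|)^{-C}$. So $G_j=G^{-1}A^jB$ and its derivatives grow at most polynomially, and $\sum_jG_jB^*(A^*)^j=I$. Consequently
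$$\mathrm e^{-TA^*}=\sum_{j<n}\mathrm e^{-(T-t)A^*}G_j\,(-\partial_t)^j\bigl(B^*\mathrm e^{-tA^*}\bigr).$$
Take $\vartheta\in C_c^\infty(T/2,T)$ with $\int\vartheta=1$ and $|\vartheta^{(j)}|\le CT^{-1-j}$. Multiplying by $\vartheta$ and integrating by parts, we get
$$\mathrm e^{-TA^*}=\int_{T/2}^TF(t,\cdot)B^*\mathrm e^{-tA^*}\,\mathrm dt,\qquad F=\sum_{j<n}\partial_t^j\bigl(\vartheta\,\mathrm e^{-(T-t)A^*}\bigr)G_j.$$

Since $T^{-1}\le\lambda^{h-1}$, the kernel of $\chi(\cdot/(2\lambda))F(t,\cdot)$ has $L_1$-norm at most $\lambda^C$ by (4.4). Thus
$$\|P_\lambda S_T^*\varphi\|_{p'}\le\lambda^C\int_{T/2}^T\|P_\lambda B^*S_t^*\varphi\|_{p'}\,\mathrm dt.$$
Apply Theorem 4.2 to each component on the right, and remove $P_\lambda$ on both sides by (4.5). This gives
$$\|S_T^*\varphi\|_{p'}\le\mathrm e^{C\lambda}\int_0^T\|B^*S_t^*\varphi\|_{L_{p'}(E)}\,\mathrm dt+\mathrm e^{C\lambda-cT\lambda^h}\|\varphi\|_{p'}.$$
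As $T\lambda^h\ge C_0^{h-1}\lambda$, Theorem A.1 applies with $\gamma=1/(h-1)$ once $C_0$ is large. ∎

## 5 Proof of Theorem 2.6

In this section $\|\cdot\|$ and $\|\cdot\|_E$ are the norms of $L_2(\mathbb R^d)$ and $L_2(E)$, and $\mathbb B(\xi,R)$ is a closed ball. The *spectrum* of $f$ is $\operatorname{supp}\mathcal Ff$. An almost periodic open set $E=\{g>0\}$ has two properties which we need.

**(E1)** There are an almost periodic open set $E'$ and $\delta>0$ with $E'+\mathbb B(0,\delta)\subset E$.

**(E2)** For each unit vector $v$, finitely many translates $E+t_iv$ cover a set $E''+\mathbb Rv$, where $E''\subset v^\perp$ is almost periodic and open. If $d=1$, they cover $\mathbb R$.

To see this, put $\varepsilon=\frac12\sup g$. For (E1) take $E'=\{g>\varepsilon\}$ and use uniform continuity. For (E2), choose a finite $\varepsilon$-net $g(\cdot-t_iv)$ in the totally bounded family $\{g(\cdot-tv):t\in\mathbb R\}$. The function $\tilde g=\sup_tg(\cdot-tv)$ is almost periodic by Bochner's criterion and is invariant along $v$. The sets $E+t_iv$ cover $\{\tilde g>\varepsilon\}$.

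**Lemma 5.1.** *Let $E,E'$ be as in (E1) and let $c>0$. There is $c'>0$ such that the following holds for all large $K$. Suppose $\|f\|\le1$, $\|f\|_E\le\mathrm e^{-cK}$, and $\|\mathbf 1_Z(D)f\|\ge\mathrm e^{-c'K}$ for a measurable set $Z$. Then there are $\eta$ with $\operatorname{dist}(\eta,Z)\le K$ and $\tilde f$ with*
$$\|\tilde f\|=1,\qquad\|\tilde f\|_{E'}\le\mathrm e^{-c'K},\qquad\operatorname{supp}\mathcal F\tilde f\subset\operatorname{supp}\mathcal Ff\cap\mathbb B(\eta,K).$$

*Proof.* Let $\psi$ be the positive multiple of $\mathbf 1_{\mathbb B(0,\delta)}\mathrm e^{-K|x|^2}$ with $\|\mathcal F\psi\|=1$. Comparison with the full Gaussian gives $\int_{|\xi|>K}|\mathcal F\psi|^2\le\mathrm e^{-2c_0K}$ for some $c_0\in(0,c]$. Put $f_\eta=(\mathcal F\psi)(D-\eta)f$ and $\tilde f_\eta=\mathbf 1_{\mathbb B(\eta,K)}(D)f_\eta$. Plancherel's theorem gives
$$\int|f_\eta|^2\,\mathrm d\eta=(2\pi)^d|\psi|^2*|f|^2,\qquad\int\|f_\eta-\tilde f_\eta\|^2\,\mathrm d\eta\le\mathrm e^{-2c_0K}.$$
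Hence
$$\int\|\tilde f_\eta\|_{E'}^2\,\mathrm d\eta\le4\mathrm e^{-2c_0K},\qquad\int_{\operatorname{dist}(\eta,Z)\le K}\|\tilde f_\eta\|^2\,\mathrm d\eta\ge\tfrac12\mathrm e^{-2c'K}.$$
Take $c'=c_0/3$ and normalize a suitable $\tilde f_\eta$. ∎

The next proposition replaces Theorem 4.2. Its proof borrows Federer's dimension reduction from geometric measure theory.

**Proposition 5.2.** *Let $q_j$ be real polynomials of bounded degree, $\Sigma_j=\{q_j\ge0\}$, and $\ell_j\ge1$. Suppose that for every unit vector $e$ there is $C_e$ such that all segments in $\Sigma_j$ parallel to $e$ have length at most $C_e\ell_j$. Let $K_j/\ell_j\to\infty$, $c>0$, and let $E$ be an almost periodic open set. Then there is no sequence $f_j$ with spectrum in $\Sigma_j$, $\|f_j\|=1$ and $\|f_j\|_E\le\mathrm e^{-cK_j}$.*

*Proof.* Let $d$ be the smallest dimension in which a counterexample exists. By Lemma 5.1 with $Z=\mathbb R^d$, there is one in which the spectrum of $f_j$ lies in a ball $\mathbb B(\xi_j,K_j)$. We call every counterexample of this kind *bad*, and put
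$$Z_j=K_j^{-1}(\operatorname{supp}\mathcal Ff_j-\xi_j)\subset\mathbb B(0,1).$$
A polynomial $Q\ne0$ *carries* the sequence if $\sup_{Z_j}|Q|\to0$. We pass to subsequences freely.

**Step 1: a carrier exists.** After multiplication by positive constants, the polynomials $q_j(\xi_j+K_j\cdot)$ converge to some $Q\ne0$. If $Q$ were positive somewhere, $\Sigma_j$ would contain a ball of radius comparable to $K_j$, which is excluded. So $Q\le0$. Since the rescaled $q_j$ are non-negative on $Z_j$, the polynomial $Q$ carries the sequence.

**Step 2: blow-up.** Let $Q$ carry a bad sequence. Let $\zeta$ be in the support of a weak limit of the probability measures on $Z_j$ induced by $|\mathcal Ff_j|^2$. We claim that the lowest order homogeneous part $Q_\zeta$ of $Q(\zeta+\cdot)$ also carries a bad sequence.

For fixed $\varrho\in(0,1)$ and large $j$, Lemma 5.1 applies with $K=\varrho K_j$ and $Z=\mathbb B(\xi_j+K_j\zeta,\varrho K_j)$. The resulting function has spectrum in the concentric ball of radius $3\varrho K_j$, and $E'$, $c'$ do not depend on $\varrho$. Let $\varrho=\varrho_j\to0$ so slowly that the lemma still applies and
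$$\varrho_jK_j/\ell_j\to\infty,\qquad\varrho_j^{-\deg Q}\sup_{Z_j}|Q|\to0.$$
The new sequence, with centres $\xi_j+K_j\zeta$ and radii $3\varrho_jK_j$, is bad and is carried by $Q_\zeta$.

**Step 3: concentration near a subspace.** Among all bad sequences and their carriers, choose a pair for which $V=\{w\in\mathbb R^d:w\cdot\nabla Q=0\}$ has maximal dimension. A carrier is not constant, so $V\ne\mathbb R^d$. Since $Q_\zeta$ is invariant along $V$, Step 2 lets us assume that $Q$ is homogeneous. Then every $Q_\zeta$ is also invariant along $\zeta$. By Step 2 and maximality, no bad sequence carried by $Q$ has its sets $Z_j$ at a fixed positive distance from $V$.

Let $\zeta\in\mathbb B(0,1)\setminus V$ and $\varrho=\operatorname{dist}(\zeta,V)/4$. With the constant $c'$ of Lemma 5.1, we must have
$$\|\mathbf 1_{\mathbb B(\xi_j+K_j\zeta,\varrho K_j)}(D)f_j\|\le\mathrm e^{-c'\varrho K_j}\quad\text{for large }j. \tag{5.1}$$
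Otherwise the lemma would produce a bad sequence, with the same $\xi_j$, $K_j$ and $Q$, whose sets $Z_j$ have distance at least $\varrho$ from $V$.

Fix a unit vector $v\perp V$ and put $b=c'/5$. On the ball in (5.1) we have $|v\cdot(\xi-\xi_j)|\le5\varrho K_j$. For each $\varepsilon>0$, finitely many balls $\mathbb B(\zeta,\varrho)$ cover the points of $\mathbb B(0,1)$ at distance at least $\varepsilon$ from $V$. Hence
$$\|\mathrm e^{b|v\cdot(D-\xi_j)|}f_j\|\le\mathrm e^{b\varepsilon K_j}+C_\varepsilon\quad\text{for large }j. \tag{5.2}$$

**Step 4: reduction of the dimension.** Consider the entire $L_2(E')$-valued functions
$$F_j(z)=\bigl(\mathrm e^{\mathrm izv\cdot(D-\xi_j)}f_j\bigr)\big|_{E'}.$$
By (5.2), $\log\|F_j\|\le o(K_j)$ on the strip $|\operatorname{Im}z|<b$. For real $t$ we have $\|F_j(t)\|=\|f_j\|_{E'+tv}$, which is at most $\mathrm e^{-cK_j}$ if $|t|\le\delta$. By the two-constants theorem, for each real $t$ there is $c_t>0$ with $\|f_j\|_{E'+tv}\le\mathrm e^{-c_tK_j}$ for large $j$. Property (E2) for $E'$ now gives
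$$\|f_j\|_{E''+\mathbb Rv}\le\mathrm e^{-c''K_j}.$$

If $d=1$, this contradicts $\|f_j\|=1$. If $d>1$, take the partial Fourier transform in the direction $v$. By Plancherel's theorem there is a frequency $\theta_j$ at which the slice $\tilde f_j\in L_2(v^\perp)$ is non-zero, has spectrum in $\{q_j(\theta_jv+\cdot)\ge0\}$, and satisfies $\|\tilde f_j\|_{E''}\le\mathrm e^{-c''K_j}\|\tilde f_j\|$. The slices of $\Sigma_j$ inherit the condition on segments. This is a counterexample in dimension $d-1$, a contradiction. ∎

*Proof of Theorem 2.6.* Since $E_e$ contains a non-empty periodic open set, (a) implies (b).

Suppose (c) fails for some $e$. Then there are $\varepsilon>0$ and arbitrarily large $\mu$ such that some $\Sigma_{\tau,\mu}$ contains a segment $\{\xi_*+\ell\zeta e:\zeta\in[-1,1]\}$ with $\ell=\varepsilon\mu$. The polynomial $a^*(\xi_*+\ell\zeta e)+\mathrm i\tau$ is bounded by $\mu$ on $[-1,1]$, hence by $C\mu$ on the disc $|\zeta|\le2$. If $T\le\varepsilon/(100C)$, Lemma 4.1 applies with $W_0=1$. Letting $\mu\to\infty$ gives $\mathcal C(E_e,T)=\infty$. So (b) implies (c).

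Assume (c). The function $(e,\mu)\mapsto\ell_e(\mu)$ is semialgebraic. Thus the graph of each $\ell_e$ lies in an algebraic curve of degree bounded independently of $e$, and only finitely many leading exponents at infinity occur. So there is one $\beta\in(0,1)$ with $\ell_e(\mu)\le C_e\mu^\beta$ for all $e$ and $\mu\ge1$.

Let $E$ be an almost periodic open set. There is $C$ such that
$$\|f\|\le\mathrm e^{C\mu^\beta}\|f\|_E\quad\text{if }\operatorname{supp}\mathcal Ff\subset\Sigma_{\tau,\mu},\ \tau\in\mathbb R,\ \mu\ge1. \tag{5.3}$$
Indeed, failure for $C=1,2,\dots$ would contradict Proposition 5.2 with $\ell_j=\mu_j^\beta$ and $K_j=j\ell_j$.

Let $T\le1$, $N\in\mathbb N$ and $\mu=2\mathrm eN/T$. Let $\vartheta$ be the $N$-fold convolution power of $(N/T)\mathbf 1_{[0,T/N]}$. It is supported in $[0,T]$, and $0\le\vartheta\le\mu$, $\int\vartheta^2\ge1$. For $\operatorname{Re}z\ge0$ its Laplace transform has modulus at most $\mathrm e^{-N}(\mu/|z|)^N$. Put
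$$g_\tau=\int_0^T\vartheta(t)\mathrm e^{-\mathrm i\tau t}S_t^*\varphi\,\mathrm dt.$$
The part $g_\tau^{\rm out}$ of $g_\tau$ with frequencies outside $\Sigma_{\tau,\mu}$ satisfies
$$\int\|g^{\rm out}_\tau\|^2\,\mathrm d\tau\le\mathrm e^{-2N}\|\varphi\|^2\int_{\mathbb R}\min\{1,\mu^2/s^2\}\,\mathrm ds=4\mu\mathrm e^{-2N}\|\varphi\|^2.$$
By (5.3), $\|g_\tau\|\le\mathrm e^{C\mu^\beta}(\|g_\tau\|_E+2\|g_\tau^{\rm out}\|)$. Take the $L_2$-norm in $\tau$, and use Plancherel's theorem and the contractivity of $S_t^*$. Absorbing powers of $\mu$ into the exponential, we obtain
$$\begin{aligned}\|S_T^*\varphi\|&\le\mathrm e^{C\mu^\beta}\Bigl(\Bigl(\|\varphi\|\int_0^T\|S_t^*\varphi\|_E\,\mathrm dt\Bigr)^{1/2}+\mathrm e^{-N}\|\varphi\|\Bigr)\\&\le\mathrm e^{C\mu^\beta}\Bigl(\mathrm e^N\int_0^T\|S_t^*\varphi\|_E\,\mathrm dt+2\mathrm e^{-N}\|\varphi\|\Bigr).\end{aligned}$$
If $N\ge C_0T^{-\beta/(1-\beta)}$ with $C_0$ large, then $2\mathrm e^{C\mu^\beta}\le\mathrm e^{N/2}$. With $N=\lceil2\lambda\rceil$, Theorem A.1 applies for $\gamma=\beta/(1-\beta)$ and gives (a). ∎

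## 6 Discussion and open questions

### 6.1 Thick sets in $L_2$

We have not characterized null-controllability from all thick sets for $p=2$. Condition (c) of Theorem 2.6 does not give a cost which depends only on the thickness parameters. Indeed, the symbol of Remark 2.7 satisfies $a(R+\zeta,R^2+2R\zeta)=\zeta^4$. So Lemma 4.1 gives $\sup_e\mathcal C(E_e,T)=\infty$ for every $T\le1$. A criterion for thick sets should therefore involve uniformity in $e$.

### 6.2 Large times

Theorem 2.2 concerns controllability in every time. When $h\le1$, controllability in large time can still hold, as for the transport equation on the line. For $p\ne2$, Corollary 2.4 suggests asking whether a scalar equation with $\nu=1$ is null-controllable from each thick set in some finite time. We do not know the answer.

## A A sufficient criterion for null-controllability in Banach spaces

The following is a variant of the iteration in [LR, Mi], combined with the duality for weak observability estimates used in [TWX]. The iteration is carried out on the controls, so reflexivity is not needed.

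**Theorem A.1.** *Let $X,Y$ be Banach spaces, $\mathsf B\colon Y\to X$ bounded, and $(S_t)$ a $C_0$-semigroup on $X$ whose adjoint orbits are norm continuous for $t>0$. Let $\gamma>0$ and $C_0\ge2$. Suppose that for all $T\in(0,1]$, $\lambda\ge C_0T^{-\gamma}$ and $\varphi\in X^*$,*
$$\|S_T^*\varphi\|\le\mathrm e^{C_0\lambda}\int_0^T\|\mathsf B^*S_t^*\varphi\|\,\mathrm dt+\mathrm e^{-\lambda}\|\varphi\|. \tag{A.1}$$
*Then there is $C$ such that, for $T\in(0,1]$, every $x_0\in X$ can be steered to zero in time $T$ by a control with $\|u\|_{L_\infty((0,T);Y)}\le\exp(CT^{-\gamma})\|x_0\|$.*

*Proof.* By approximation with step functions, the right side of (A.1) is the support function of the convex set
$$\Bigl\{\int_0^TS_{T-t}\mathsf Bu(t)\,\mathrm dt+y:\ \|u\|_\infty\le\mathrm e^{C_0\lambda},\ \|y\|\le\mathrm e^{-\lambda}\Bigr\}.$$
By the Hahn–Banach theorem, its closure contains $-S_Tx_0$ whenever $\|x_0\|\le1$. So for every $x_0$ there is a control with
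$$\|u\|_\infty\le\mathrm e^{C_0\lambda}\|x_0\|,\qquad\|x(T)\|\le2\mathrm e^{-\lambda}\|x_0\|\le\mathrm e^{-\lambda/2}\|x_0\|.$$

Define $\theta\in(0,1)$ by $\theta^{-\gamma}=1+1/(2C_0)$. Apply this step on consecutive intervals of lengths $T_j=(1-\theta)\theta^jT$, $j\ge0$, with $\lambda_j=C_0T_j^{-\gamma}$. Since $\sum_{i<j}\lambda_i=2C_0(\lambda_j-\lambda_0)$, the state at the start of the $j$-th interval has norm at most $\mathrm e^{-C_0(\lambda_j-\lambda_0)}\|x_0\|$. Hence the control is bounded by $\mathrm e^{C_0\lambda_0}\|x_0\|$ on all of $(0,T)$. The mild solution is continuous, so $x(T)=0$. ∎

## References

[ABDG] F. Ammar-Khodja, A. Benabdallah, C. Dupaix, M. González-Burgos, A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems, *J. Evol. Equ.* 9 (2009).

[AK] P. Alphonse, A. Koenig, Null-controllability for weakly dissipative heat-like equations, arXiv:2212.14586.

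[BCR] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[BGST] C. Bombach, D. Gallaun, C. Seifert, M. Tautenhahn, Observability and null-controllability for parabolic equations in $L_p$-spaces, arXiv:2005.14503.

[BKL] K. Beauchard, A. Koenig, K. Le Balc'h, Null-controllability of linear parabolic-transport systems, *J. Éc. polytech. Math.* 7 (2020).

[Br] P. Brenner, The Cauchy problem for systems in $L_p$ and $L_{p,\alpha}$, *Ark. Mat.* 11 (1973).

[BT] C. Bombach, M. Tautenhahn, A Logvinenko–Sereda theorem for vector-valued functions and application to control theory, arXiv:2401.09159.

[EV18] M. Egidi, I. Veselić, Sharp geometric condition for null-controllability of the heat equation on $\mathbb R^d$ and consistent estimates on the control cost, *Arch. Math.* 111 (2018).

[EV20] M. Egidi, I. Veselić, Scale-free unique continuation estimates and Logvinenko–Sereda theorems on the torus, arXiv:1609.07020.

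[Fe] C. Fefferman, The multiplier problem for the ball, *Ann. of Math.* 94 (1971).

[GK] W. Green, P. Kleinhenz, Observability of Schrödinger equations in Euclidean space, arXiv:2604.11695.

[GMS] D. Gallaun, J. Meichsner, C. Seifert, Final state observability in Banach spaces with applications to subordination and semigroups induced by Lévy processes, arXiv:2202.05835.

[GS] I. M. Gelfand, G. E. Shilov, *Generalized Functions, Vol. 3*, Academic Press, 1967.

[GST] D. Gallaun, C. Seifert, M. Tautenhahn, Sufficient criteria and sharp geometric conditions for observability in Banach spaces, *SIAM J. Control Optim.* 58 (2020).

[Hö60] L. Hörmander, Estimates for translation invariant operators in $L^p$ spaces, *Acta Math.* 104 (1960).

[Hö83] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983.

[Ja] S. Jaffard, Contrôle interne exact des vibrations d'une plaque rectangulaire, *Portugal. Math.* 47 (1990).

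[Koe] A. Koenig, Non-null-controllability of the fractional heat equation and of the Kolmogorov equation, arXiv:1804.10581.

[Kom] V. Komornik, On the exact internal controllability of a Petrowsky system, *J. Math. Pures Appl.* 71 (1992).

[Kov] O. Kovrijkine, Some results related to the Logvinenko–Sereda theorem, *Proc. Amer. Math. Soc.* 129 (2001).

[KT] C. E. Kenig, P. A. Tomas, $L^p$ behavior of certain second order partial differential operators, *Trans. Amer. Math. Soc.* 262 (1980).

[LR] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

[LY] K. Le Balc'h, J. Yu, Quantitative observability of the Schrödinger equation in the torus from open sets, arXiv:2605.02480.

[LZ] P. Lissy, E. Zuazua, Internal observability for coupled systems of linear partial differential equations, *SIAM J. Control Optim.* 57 (2019).

[Mi] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).

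[SSY] P. Su, C. Sun, X. Yuan, Quantitative observability for one-dimensional Schrödinger equations with potentials, *J. Funct. Anal.* 288 (2025).

[St] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[Tä] M. Täufer, Controllability of the Schrödinger equation on unbounded domains without geometric control condition, *ESAIM Control Optim. Calc. Var.* 29 (2023).

[TWX] E. Trélat, G. Wang, Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, *Pure Appl. Anal.* 2 (2020).

[WWZZ] G. Wang, M. Wang, C. Zhang, Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\mathbb R^n$, *J. Math. Pures Appl.* 126 (2019).
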